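# Polynomial-time estimation of permuted Lipschitz tensors under correlated noise, with matching low-degree lower bounds

Claude

*Autonomous unpublished manuscript*

## 1 Permuted tensor model with correlated noise

All tensors have fixed order $m\ge2$ and side $d$. For a permutation $\sigma$ of $[d]$, the tensor $\Theta\circ\sigma$ has entries $\Theta(\sigma(i_1),\dots,\sigma(i_m))$. The symbols $\lesssim$, $\asymp$ and $C$ involve only constants that do not depend on $d$. We write $\|\cdot\|$ for the operator norm, and $\|\xi\|_j=(\mathbb E|\xi|^j)^{1/j}$ for a random variable $\xi$.

**Definition 1 (Lipschitz class).** $\mathcal P(L)$ is the set of symmetric tensors whose entries change by at most $L/d$ when one index moves by one.

**Model 1 (Correlated noise).** We observe $\mathcal Y=\Theta\circ\sigma+\mathcal E$, where $\Theta\in\mathcal P(L)$, the permutation $\sigma$ and the law of $\mathcal E$ are unknown. The noise satisfies

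$$\mathbb E\exp\langle T,\mathcal E\rangle\le\exp(\|T\|_F^2/2)\quad\text{for every tensor }T.\tag{1}$$

For example, $\mathcal E$ may be centered Gaussian with any covariance $\Sigma\preceq I$.

**Remark 1 (White vs. correlated noise).** Wang [21] studies this model with white noise. Following [5], that note sorts the nodes by degree and averages over blocks. It obtains the rate $d^{-2m/(m+2)}$ when the degrees increase steeply enough, and asks whether the distances between slices used in [23] could be brought into the sorting step.

Sorting and exhaustive least squares need nothing beyond (1). Distances between slices are quadratic in the noise, and correlation biases them. We ask what can be computed under (1) alone, and how much monotonicity is needed. For every order and every degree of monotonicity, we give a polynomial-time estimator and a low-degree lower bound with the same exponent.

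**Assumption 1 ($\beta$-monotone degrees).** Let $\deg(i)=d^{1-m}\sum_{i_2,\dots,i_m}\Theta(i,i_2,\dots,i_m)$. For $\beta\in(0,1]$ we require

$$\deg(i)-\deg(j)\ge\big((i-j)/d\big)^{1/\beta}\quad\text{for all }i>j.$$

For $\beta=0$ we require nothing.

**Remark 2.** We take $L>1$. When $L=1$ and $\beta>0$, the case $(i,j)=(d,1)$ of the assumption uses up almost all of the Lipschitz constant.

Our estimator uses a convex relaxation of the products $P_1\otimes\cdots\otimes P_s$ of $s$ low-rank projections.

**Definition 2 (Relaxed product projections).** Let $2\le s\le m$, and write $s=2h+e$ with $e\in\{0,1\}$. Let $S\subset[d]^2$ be symmetric and contain the diagonal. For multi-indices, write $a\sim a'$ if every pair of corresponding coordinates lies in $S$.

Let $x,y$ be $d^h\times d^h$ matrices of indeterminates, and let $z$ be a $d^e\times d^e$ one. Their $(a,a')$ entries are zero unless $a\sim a'$. When $e=0$, $z$ is a single indeterminate. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four such that

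$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}q^2\ge0\ \text{ if }\deg q\le2,\qquad \tilde{\mathbb E}\|x\|_F^4,\ \tilde{\mathbb E}\|y\|_F^4,\ \tilde{\mathbb E}\|z\|_F^4\le1.$$

Letting $\tilde{\mathbb E}$ range over all pseudo-expectations, define

$$\mathcal X(S,K)=\big\{X=K^{s/2}\,\tilde{\mathbb E}[x\otimes y\otimes z]:\ 0\preceq X\preceq I,\ \operatorname{tr}X\le K^s\big\}.$$

A matrix $X$ acts on a tensor through its $d^s\times d^{m-s}$ unfolding. Put

$$\nu_{S,K}(T)=\max_{X\in\mathcal X(S,K)}\|X^{1/2}T\|_F .$$

This is a seminorm. It increases with $S$ and is at most $\|T\|_F$.

**Polynomial-time algorithm.** Input: $\mathcal Y$ and integers $w,r,s$. Output: $\hat T$.

1. **Sorting.** Order the nodes by the degrees of $\mathcal Y$. Cut the list into $g=\lceil d/w\rceil$ consecutive groups of at most $w$ nodes. Let $\hat S$ be the set of pairs lying in a common group, and put $K=2gr$.

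2. **Relaxed blocking.** Start from $T=0$ and repeat the following $\lceil\log_2(2+\|\mathcal Y\|_F)\rceil$ times:
$$\hat X\in\operatorname*{arg\,max}_{X\in\mathcal X(\hat S,K)}\langle \mathcal Y-T,\,X(\mathcal Y-T)\rangle,\qquad T\leftarrow\operatorname{Trunc}\big(T+\hat X(\mathcal Y-T)\big).$$
Return the last $T$.

Here $\operatorname{Trunc}(V)=(\hat P_1\otimes\cdots\otimes\hat P_m)V$, where $\hat P_a$ is block diagonal over the groups. Each block projects onto the top $r$ left singular vectors of that group's rows in the mode-$a$ unfolding of $V$.

The maximization is a semidefinite program of size $d^{O(m)}$ over a bounded, strictly feasible set. As usual, we treat such programs and singular value decompositions as solved exactly.

We estimate the mean of the data, as in [9, 13], because $\Theta$ itself is not identifiable when $\beta=0$. The risk is

$$\mathcal R(\hat T)=d^{-m}\,\mathbb E\|\hat T-\mathbb E\mathcal Y\|_F^2 .$$

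**Definition 3 (Low-degree notions).** A *$D$-polynomial estimator* has entries that are polynomials of degree at most $D$ in $\mathcal Y$, with coefficients that are arbitrary measurable functions of the empirical node degrees. Sorting-and-blocking is an example with $D=1$.

Testing $\mathbb P$ against an isotropic Gaussian law $\mathbb Q$ is *low-degree hard* if, for some $c>0$,

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\,(\mathbb E_{\mathbb Q}f^2)^{1/2}$$

uniformly over polynomials $f$ of degree at most $d^c$.

**Theorem 1.1 (Efficient rate under $\beta$-monotone degrees).** Fix $m\ge2$, $L>1$ and $\beta\in[0,1]$, and consider Model 1 under Assumption 1. Put $\gamma=\beta(m-1)/2$ and

$$\kappa=\max\left\{\min\Big(\gamma,\frac m{m+2}\Big),\ \max_{2\le s\le m}\min\Big(\frac s{s+2},\frac{m+s\gamma/2}{s+4}\Big)\right\}.\tag{2}$$

(a) A polynomial-time estimator that knows $\beta$ has $\mathcal R\lesssim d^{-2\kappa}\log^m d$ on every instance. There is no logarithm when $\beta=0$.

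(b) For every $\varepsilon>0$ there is $c>0$ such that, for large $d$, every $d^c$-polynomial estimator has $\mathcal R\ge d^{-2\kappa-\varepsilon}$ on some instance. The noise in that instance is Gaussian with $\|\Sigma-\frac12I\|\le d^{-c}$.

(c) Suppose $\kappa<m/(m+2)$, and let $\varepsilon>0$. Any estimator with $\mathcal R\le d^{-2\kappa-\varepsilon}$ on every instance solves a low-degree hard testing problem (Model 2 below) with vanishing error. The test uses one call to the estimator and polynomial extra time.

(d) Without computational constraints, the minimax risk lies between constant multiples of $d^{-2m/(m+2)}$ and $d^{-2m/(m+2)}\log d$.

**Remark 3.** Formula (2) gives $\kappa=m/(m+2)$ exactly when

$$\beta\ \ge\ \beta^*=\frac{2\min(m,4)}{(m-1)(m+2)}.$$

For $m\le4$ this is the threshold of [21]. Under correlated noise it therefore cannot be lowered, in the sense of (b) and (c). For $m\ge5$ it can be divided by $m/4$, and by no more. Since $\beta^*>0$, a gap remains at every order when monotonicity is dropped.

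For $\beta=0$ the exponents of $1/d$ are as follows.

| $m$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Bound from the most balanced unfolding | 2/3 | 2/3 | 1 | 1 | $2\lfloor m/2\rfloor/(\lfloor m/2\rfloor+2)$ |
| Theorem 1.1, $2\kappa$ | 2/3 | 1 | 8/7 | 5/4 | $2(m-2)/m$ |
| Minimax | 1 | 6/5 | 4/3 | 10/7 | $2m/(m+2)$ |

From order six on, the efficient rate at order $m$ equals the minimax rate at order $m-2$.

The same method applies without smoothness. A tensor has *Tucker rank at most $k$* if every mode unfolding has rank at most $k$. Put

$$\Phi(k)=\min_{2\le s\le m}\Big\{(k/d)^s+k^{s/2}d^{-m/2}\Big\}.$$

**Theorem 1.2 (Low Tucker rank).** Let $\mathcal Y=\mathcal M+\mathcal E$, where $\mathcal E$ satisfies (1).

(a) Let $1\le k\le d$. Run the algorithm with $w=d$, $r=k$ and the minimizing $s$. For every tensor $\mathcal M$,
$$\mathcal R(\hat T)\lesssim d^{-m}\min_{T\text{ of Tucker rank}\le k}\|\mathcal M-T\|_F^2+\Phi(k).$$

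(b) Let $k=\lceil d^a\rceil$ for a fixed $a\in(0,1)$, and let $\varepsilon>0$. The conclusions of Theorem 1.1(b) and (c) hold over tensors of Tucker rank at most $k$, with $d^{-\varepsilon}\Phi(k)$ in place of $d^{-2\kappa-\varepsilon}$.

**Remark 4 (Earlier work).** Theorem 1.1(d) is the classical argument of [9]; see [1, 13] for tensors. The efficient estimator in [13] requires monotonicity. The spectral estimator in [14] does not, and it is analyzed for analytic signals in white noise. For $m=2$, the rate $d^{-2/3}$ is that of [22]. Luo and Gao [15] prove low-degree bounds that separate efficient from minimax graphon estimation when the edges are independent.

For polynomially growing rank under (1), the best earlier method we know uses the most balanced unfolding, in the manner of [16]. It gives $(k/d)^{\lfloor m/2\rfloor}$. Taking $s=\lfloor m/2\rfloor+1$ shows that $\Phi(k)$ is polynomially smaller for all $m\ge3$ and $a\in(0,1)$.

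Several ingredients are borrowed.

- Definition 2 applies the sum-of-squares argument of [3, 11] to pairs of indices. The pairing is the realignment of [6].
- The moment comparison in Lemma 3 follows the Wick-formula method of [10].
- Talagrand's theorem transfers certificates to sub-Gaussian laws in [7].
- Step 2 is a form of iterative hard thresholding [18].
- Model 2 is a quiet planting in the spirit of [2]. The link between robustness and certification appears for sparse PCA in [8].

**Remark 5 (Scope of the lower bounds).** Theorem 1.1(b) is unconditional, but it concerns polynomial estimators only. We do not claim that our semidefinite estimator is one of them. Theorem 1.1(c) gives optimality among all polynomial-time estimators *if* the low-degree prediction [12] is correct for Model 2. That prediction is unproved, and some general forms of it are false [4]. The covariance in our hard instances depends on the hidden permutation. We claim no computational lower bound for exactly white noise.

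*Proof of Theorems 1.2(a), 1.1(a) and 1.1(d).* We use Lemmas 1–3, which are stated after this proof. Let $\mathcal M=\mathbb E\mathcal Y$. For any $T^*$ allowed in Lemma 2,

$$\|\hat T-\mathcal M\|_F\lesssim\underbrace{\|\mathcal M-T^*\|_F}_{\text{approximation}}+\underbrace{\nu_{\hat S,K}(\mathcal E)}_{\text{noise; Lemma 3}}+1.\tag{3}$$

With $\hat S=[d]^2$ and $K=2k$, Lemma 3 gives Theorem 1.2(a).

For Theorem 1.1, cut $[d]$ into intervals of length $\lceil d/k\rceil$, the last possibly shorter. Let $T^*$ be the corresponding block average of $\Theta$, permuted by $\sigma$. Then $d^{-m}\|\mathcal M-T^*\|_F^2\lesssim k^{-2}$. Take $w$ from Lemma 1.

*Case $\kappa>\gamma$.* Choose $s$ attaining (2), and put $k=\lceil d^\kappa\rceil$ and $r=\lceil3wk/d\rceil+2$. Then $K\lesssim k+g\lesssim k$. On the event of Lemma 1, each group meets at most $r$ of the intervals, so Lemma 2 applies to $T^*$. On the same event, $\hat S$ lies in the deterministic set

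$$S=\{(i,j):|\sigma(i)-\sigma(j)|\le3w\},$$

whose rows have at most $7w$ elements. By (3) and Lemma 3, this event contributes to the risk at most a constant times

$$k^{-2}+(k/d)^s+k^{s/2}d^{-m/2}(w/d)^{s/4}\sqrt{\log d}\ \lesssim\ d^{-2\kappa}\log^m d .$$

Off the event, apply (3) with a constant tensor $T^*$. The error is then $O(d^{m/2}+\|\mathcal E\|_F)$. Since $\mathbb E\|\mathcal E\|_F^4\lesssim d^{2m}$, Cauchy–Schwarz bounds this contribution by $O(d^{-3})$. For $\beta=0$, Theorem 1.2(a) applies directly and gives no logarithm.

*Case $\kappa\le\gamma$.* Here $\kappa=\min(\gamma,m/(m+2))$, and we use ordinary sorting-and-blocking with $k=\lceil d^{m/(m+2)}\rceil$. A $\frac12$-net and a union bound in (1) show that, for any $N$ subspaces $V$ of dimension at most $D$,

$$\mathbb E\max_V\|\operatorname{Proj}_V\mathcal E\|_F^2\lesssim D+\log N.\tag{4}$$

There are at most $d^d$ partitions, so the noise contributes $O((k^m+d\log d)/d^m)$. By Lemma 1, the expected squared bias is $O(k^{-2}+(w/d)^2)$. This proves (a).

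For the upper bound in (d), use least squares over all partitions into $k$ blocks. Let $V^*$ and $\hat V$ be the block spaces of $T^*$ and of the minimizer. The basic inequality gives

$$\|\hat T-T^*\|_F\le2\|\mathcal M-T^*\|_F+2\|\operatorname{Proj}_{V^*+\hat V}\mathcal E\|_F,$$

and (4) applies.

For the lower bound in (d), take white noise of variance $\frac12$. Place one full period $\varphi_{a,j}$ of a sine on each of $mk$ disjoint intervals of length $\lfloor d/(mk)\rfloor$. For signs $\omega_{\mathbf j}$, $\mathbf j\in[k]^m$, consider

$$\Theta_\omega=\frac{i_1+\cdots+i_m}{d}+\frac ck\sum_{\mathbf j}\omega_{\mathbf j}\operatorname{Sym}(\varphi_{1,j_1}\otimes\cdots\otimes\varphi_{m,j_m}).$$

For small $c$ these tensors lie in $\mathcal P(L)$. They satisfy Assumption 1, because the sines sum to zero. The $k^m$ perturbations have disjoint supports and norms of order one. Assouad's lemma gives risk $\gtrsim k^m/d^m$. ∎

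**Lemma 1 (Sorting error).** Let $w=\min\{d,\lceil8d^{1-\gamma}\sqrt{\log d}\rceil\}$, and let $\hat\sigma(i)$ be the rank of node $i$ in Step 1. With probability at least $1-2d^{-7}$, we have $\max_i|\hat\sigma(i)-\sigma(i)|\le w$.

**Lemma 2 (Deterministic error of Step 2).** Suppose that, in every mode unfolding of $T^*$, the rows of each group have rank at most $r$. Then

$$\|\hat T-T^*\|_F\le C\,\nu_{\hat S,K}(\mathcal Y-T^*)+1.$$

**Lemma 3 (Noise error).** Let $S$ be deterministic, with at most $w$ elements in each row. Under (1),

$$\mathbb E\,\nu_{S,K}(\mathcal E)^2\lesssim K^sd^{m-s}+K^{s/2}d^{m/2}(w/d)^{s/4}\sqrt{\log d}.$$

The logarithm can be omitted when $S=[d]^2$.

The lower bounds use a random signal together with noise that cancels every part of the signal's covariance involving fewer than $s$ modes.

**Model 2 (Quietly planted tensor).** The parameters are $\lambda>0$ and integers $g,n\ge1$, $\ell\ge4$ and $2\le s\le m$. Put $M=2\ell n$.

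Let $e_1,\dots,e_{\ell-1}$ be the standard basis of $\mathbb R^{\ell-1}$, and set $e_0=e_\ell=0$. For $v=tn+i$ with $0\le t<\ell$ and $1\le i\le n$, define

$$\psi_v=c_0\Big(\cos\frac{\pi i}{2n}\,e_t+\sin\frac{\pi i}{2n}\,e_{t+1}\Big),\qquad\psi_{v+\ell n}=-\psi_v.$$

The constant $c_0\asymp1$ is chosen so that $\sum_v\langle\psi_v,\psi_v\rangle=M-1$.

Draw independent uniform permutations $\tau_{ab}$ of $[M]$, for $a\in[m]$ and $b\in[g]$. Let $U_a$ be the matrix whose row $(b,u)\in[g]\times[M]$ is $\psi_{\tau_{ab}(u)}$, placed in the $b$-th of $g$ copies of $\mathbb R^{\ell-1}$. Its columns lie in the space $\mathcal V$ of vectors that sum to zero over $u$ for every $b$.

On $\mathcal V$, put $A_a=U_aU_a^\top-I$. This operator has trace zero. On $\mathcal H=\mathcal V^{\otimes m}$, let $A_B$ act by $A_a$ in the modes $a\in B$ and by the identity elsewhere. Given $\tau$, draw independently

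$$Z=\lambda(U_1\otimes\cdots\otimes U_m)G,\qquad \mathcal E_0\sim N(0,\Sigma_0),\quad\Sigma_0=\tfrac12I-\lambda^2\sum_{|B|<s}A_B,$$

where $G$ is a standard Gaussian tensor. Let $\mathbb P$ be the law of $Z+\mathcal E_0$, and let $\mathbb Q=N(0,\frac12I)$ on $\mathcal H$.

We use this model when $gM\le d$, $gM\asymp d$, $n=o(d)$ and, for a fixed $\delta>0$,

$$\lambda^2n^{s-1}\le d^{-\delta},\qquad\lambda^4(\sqrt g\,n)^sd^{m-s}\le d^{-\delta}.\tag{5}$$

*Proof of Theorems 1.1(b), 1.1(c) and 1.2(b).* We use Lemmas 4 and 5 below. If $\kappa=m/(m+2)$, then Theorem 1.1(b) follows from the proof of (d). So assume $\kappa<m/(m+2)$. This implies $\gamma\le\kappa$ and $\beta<1$. We may also assume $\beta>0$, because $\kappa$ is continuous in $\beta$ and the class for $\beta=0$ contains all the others.

*Parameters.* Let $s\ge2$ be the smallest integer with $s/(s+2)>\kappa$. Then $s\le m$. Formula (2), which also gives $\kappa\ge1/3$, implies

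$$\kappa\ge\frac{s-1}{s+1},\qquad\kappa\ge\frac{m+s\gamma/2}{s+4}.$$

Apply Lemma 5 with $\gamma'=\gamma+\varepsilon'$ and $\kappa'=\kappa+2\varepsilon'$, where $\varepsilon'\le\varepsilon/5$ is small. The two quantities in (5) are at most constant multiples of

$$d^{\,s-1-(s+1)\kappa'}\qquad\text{and}\qquad d^{\,m+s\gamma'/2-(s+4)\kappa'}.$$

Both exponents are negative, so (5) holds. Also $d^{-2\kappa-\varepsilon}=o(\lambda^2)$.

*From estimation to testing.* Suppose that, along a sequence of dimensions, $\hat T$ has risk at most $\rho=o(\lambda^2)$ on all instances with Gaussian noise as in (b). Let $\mu$ be the law of the tensor $\mathcal Y_\perp$ in Lemma 5, and define

$$f(\mathcal Y_0,\mathcal Y_\perp)=\iota^\top\hat T(\iota\mathcal Y_0+\mathcal Y_\perp).$$

If $\mathcal Y_0\sim\mathbb Q$ is independent of $\mathcal Y_\perp$, then the input is $\mathcal B$ plus white noise. Since $\iota^\top\mathcal B=0$,

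$$\mathbb E_{\mathbb Q\otimes\mu}\|f\|_F^2\le\rho\, d^m.\tag{6}$$

Now let $\mathcal Y_0=Z+\mathcal E_0$, and condition on $(\tau,G,\mathcal B)$. The input has mean $\mathcal B+\iota Z$, which is admissible with probability $1-o(1)$. Its noise is Gaussian with covariance within $Cd^{-\delta}$ of $\frac12I$. Markov's inequality gives $\|f-Z\|_F^2=o(\lambda^2d^m)$ in probability. By Lemma 4, there is $c_1>0$ such that

$$\|f\|_F^2\ge c_1\lambda^2d^m\quad\text{with probability }1-o(1).\tag{7}$$

Given $\tau$, the tensors $\mathcal Y_0$ and $\mathcal Y_\perp$ are independent. By Lemma 5(ii), their joint law is within $o(1)$ of $\mathbb P\otimes\mu$ in total variation. Hence (7) also holds under $\mathbb P\otimes\mu$.

To test $\mathbb P$ against $\mathbb Q$, draw $\mathcal Y_\perp\sim\mu$ and compare $\|f\|_F^2$ with $c_1\lambda^2d^m$. By (6) and (7), both errors vanish. This proves (c).

*Polynomial estimators.* The empirical degrees depend only on $\mathcal Y_\perp$. So for a $d^c$-polynomial estimator and fixed $\mathcal Y_\perp$, each coordinate of $f$ is a polynomial of degree at most $d^c$ in $\mathcal Y_0$. For small $c$, Lemma 4 and (6) give $\mathbb E_{\mathbb P\otimes\mu}\|f\|_F^2\le2\rho d^m$. This contradicts (7) and proves (b).

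*Tucker rank.* Let $s\ge2$ be the smallest integer with $(k/d)^s\le k^{s/2}d^{-m/2}$. This inequality holds at $s=m$. Then

$$\Phi(k)\le2\min\{(k/d)^{s-1},\ k^{s/2}d^{-m/2}\}.$$

For $s>2$ the first bound comes from the term $s-1$ in $\Phi$. For $s=2$ it follows from the second bound.

Take $g=1$, $\ell=k$, $n=\lfloor d/(2k)\rfloor$ and $\lambda^2=d^{-\varepsilon/2}\Phi(k)$. Then (5) holds, and $Z$ has Tucker rank at most $k$. Repeat the argument above with $\mathcal B=0$ and with $\iota$ given by padding with zeros. ∎

**Lemma 4 (The planting is quiet).** Under the conditions of Model 2, $\|\Sigma_0-\frac12I\|\lesssim d^{-\delta}$, and $\|Z\|_F^2\gtrsim\lambda^2d^m$ with probability $1-o(1)$. Testing $\mathbb P$ against $\mathbb Q$ is low-degree hard. Moreover, for large $d$,

$$\mathbb E_{\mathbb P}f^2\le2\,\mathbb E_{\mathbb Q}f^2\quad\text{whenever }\deg f\le d^{\delta/(3m+3)}.$$

Call a tensor *admissible* if it equals $\Theta\circ\sigma$ for some $\Theta\in\mathcal P(L)$ satisfying Assumption 1.

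**Lemma 5 (Embedding with monotone degrees).** Let $0<\beta<1$, $L>1$ and $\gamma<\gamma'<\kappa'<1$. Put

$$g=\lceil d^{\gamma'}\rceil,\qquad n=\lceil d^{1-\kappa'}\rceil,\qquad\lambda=\frac{n}{d\log d}.$$

There is $\ell\asymp d/(gn)$ with $gM\le d$, and a fixed linear isometry $\iota$ from $\mathcal H$ into the symmetric tensors with all degrees zero. There is also a random tensor $\mathcal B\perp\iota\mathcal H$, determined by $\tau$ and fresh randomness, with the following properties.

(i) $\mathcal B$ is always admissible, and $\mathcal B+\iota Z$ is admissible with probability $1-o(1)$.

(ii) Let $\mathcal Y_\perp$ be $\mathcal B$ plus independent $N(0,\frac12I)$ noise on $(\iota\mathcal H)^\perp$. The conditional laws of $\mathcal Y_\perp$ given $\tau$ are within $o(1)$ of one another in total variation, uniformly in $\tau$.

The map $\iota$ can be applied, and $\mathcal Y_\perp$ sampled, in polynomial time.

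## 2 Proofs

*Proof of Lemma 1.* The case $\beta=0$ is trivial. Otherwise put $\eta=4d^{-(m-1)/2}\sqrt{\log d}$. By (1), all empirical degrees are within $\eta$ of their means with probability at least $1-2d^{-7}$. On this event, Assumption 1 shows that two nodes are ordered correctly whenever their positions differ by more than $d(2\eta)^\beta$. The rank of a node therefore moves by at most $\min\{d,d(2\eta)^\beta\}\le w$. ∎

*Proof of Lemma 2.* Let $N=\mathcal Y-T^*$ and $\nu=\nu_{\hat S,K}(N)$. For the current iterate $T$, put $D=T^*-T$. The rows of each group have rank at most $2r$ in every mode unfolding of $D$. So there are block-diagonal projections $P_a$, of rank at most $K$, such that $X^*=P_1\otimes\cdots\otimes P_s$ fixes $D$.

The matrix $X^*$ is feasible. Indeed, let $\tilde{\mathbb E}$ be evaluation at

$$x=K^{-h/2}P_1\otimes\cdots\otimes P_h,\qquad y=K^{-h/2}P_{h+1}\otimes\cdots\otimes P_{2h},$$

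with $z=K^{-1/2}P_s$ for odd $s$ and $z=1$ for even $s$.

The optimality of $\hat X$ gives

$$\|\hat X^{1/2}D\|_F\ge\|\hat X^{1/2}(D+N)\|_F-\nu\ge\|X^*(D+N)\|_F-\nu\ge\|D\|_F-2\nu.$$

Since $0\preceq\hat X\preceq I$, we have $\|\hat XN\|_F\le\nu$ and

$$\|(I-\hat X)D\|_F^2\le\|D\|_F^2-\|\hat X^{1/2}D\|_F^2\le4\nu\|D\|_F.$$

Thus $V=T+\hat X(\mathcal Y-T)$ satisfies $\|V-T^*\|_F\le2\sqrt{\nu\|D\|_F}+\nu$.

Let $V_{(a)}$ be the mode-$a$ unfolding. The Eckart–Young theorem, applied in each group, gives

$$\|V-\operatorname{Trunc}V\|_F^2\le\sum_a\|(I-\hat P_a)V_{(a)}\|_F^2\le m\|V-T^*\|_F^2.$$

The next error is therefore at most

$$(1+\sqrt m)\big(2\sqrt{\nu\|D\|_F}+\nu\big)\le\tfrac12\|D\|_F+C\nu.$$

The initial error is $\|T^*\|_F=\|X^*T^*\|_F\le\|\mathcal Y\|_F+\nu$. Iterating proves the lemma. ∎

*Proof of Lemma 3.* Let $W$ be a standard Gaussian tensor. Talagrand's comparison theorem [20, Section 8.6] gives $\mathbb E\nu(\mathcal E)^2\le C\,\mathbb E\nu(W)^2$ for every seminorm $\nu$ and every $\mathcal E$ satisfying (1). So it suffices to treat $W$.

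Put $N=d^{m-s}$, $p=d^h$ and $q=w^h$. Define the seminorm

$$F(H)=\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\langle x\otimes y\otimes z,H\rangle.$$

Unfolding $W$ as a $d^s\times N$ matrix, we have

$$\nu_{S,K}(W)^2\le NK^s+K^{s/2}F(WW^\top-NI).\tag{8}$$

We will show that $\mathbb EF(WW^\top-NI)\lesssim(N(dw)^{s/2}\log d)^{1/2}$. This is enough, because $N(dw)^{s/2}=d^m(w/d)^{s/2}$.

**1. Three inequalities.** First, let $u,v$ be vectors of polynomials of degree at most two. Positivity of $\tilde{\mathbb E}$ gives

$$\tilde{\mathbb E}\langle u,Bv\rangle\le\|B\|\,\big(\tilde{\mathbb E}\langle u,u\rangle\,\tilde{\mathbb E}\langle v,v\rangle\big)^{1/2}.\tag{9}$$

Second, let $B$ be a bilinear map, $|\cdot|$ a seminorm on its range, and $W'$ an independent copy of $W$. Then

$$\mathbb E|B(W,W)-\mathbb EB(W,W)|\le2\,\mathbb E|B(W,W')|.\tag{10}$$

To see this, apply Jensen's inequality to $B(W,W)-B(W',W')=B(U,V)+B(V,U)$, where $U,V=(W\pm W')/\sqrt2$ are independent and standard.

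Third, fix $j=\lceil\log d\rceil$ and write $[\![R]\!]=(\mathbb E\operatorname{tr}(RR^\top)^j)^{1/2j}$, which is at least $\mathbb E\|R\|$. Let $\Psi$ be a matrix-valued multilinear map with nonnegative coefficients. For independent standard Gaussian matrices $G^i_\alpha$ and $G^i$,

$$\Big[\!\!\Big[\sum_\alpha a_\alpha\Psi(G^1_{\alpha_1},\dots,G^t_{\alpha_t})\Big]\!\!\Big]\le\Big(\sum_\alpha a_\alpha^2\Big)^{1/2}[\![\Psi(G^1,\dots,G^t)]\!].\tag{11}$$

Indeed, Wick's formula expands the trace moment on the left over $t$-tuples of pairings of $[2j]$. Each term is a nonnegative weight, independent of $a$, times a contraction of $2j$ copies of $a$. The weights sum to the trace moment on the right. In each contraction, every summation index occurs in exactly two different copies of $a$. Repeated Cauchy–Schwarz bounds the contraction by $(\sum a_\alpha^2)^j$.

**2. One product.** For $p\times p$ matrices, let $G*G'$ be the submatrix of $G\otimes G'$ with rows $a\sim a'$ and columns $b\sim b'$. Its entries are $G_{ab}G'_{a'b'}$. We claim that, for independent standard Gaussian matrices,

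$$[\![G\otimes G']\!]\lesssim p,\qquad[\![G*G']\!]\lesssim\sqrt{pq\log d}.\tag{12}$$

The first bound follows from $(\mathbb E\|G\|^{2j})^{1/2j}\lesssim\sqrt p$.

For the second, condition on $G'$ and write $G*G'=\sum_{a,b}G_{ab}B_{ab}$. The matrix $\sum B_{ab}B_{ab}^\top$ is block diagonal in $a$. Each block is a principal submatrix of $G'DG'^\top$, where $D$ is diagonal with entries $\#\{b:b\sim b'\}\le q$. So its norm is at most $q\|G'\|^2$, and the same holds for $\sum B_{ab}^\top B_{ab}$.

The noncommutative Khintchine inequality [19] states that a Gaussian series of $n_0\times n_0$ matrices, for which these two sums have norm at most $v^2$, satisfies $[\![\cdot]\!]\le\sqrt{2j}\,(2n_0)^{1/2j}v$. Here $n_0\le d^m$. Averaging over $G'$ gives (12). When $S=[d]^2$ we use the first bound in place of the second, which removes the logarithm.

**3. The main estimate.** By (10) it suffices to bound $F(WW'^\top)$. Slice $W$ into $p\times p$ matrices $W_{ct}$, with $c\in[d]^e$ and $t\in[N]$. Put

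$$H_{cc'}=\sum_tW_{ct}*W'_{c't},\qquad\Gamma=\sum_{c\sim c'}\langle x,H_{cc'}y\rangle^2,$$

where $x$ and $y$ are read as vectors. By (9), $F(WW'^\top)^2\le\sup\tilde{\mathbb E}\Gamma$. Let $N_0\le(dw)^e$ be the number of pairs $c\sim c'$. Decompose

$$\Gamma=\mathbb E\Gamma+(\mathbb E_{W'}\Gamma-\mathbb E\Gamma)+(\mathbb E_W\Gamma-\mathbb E\Gamma)+(1-\mathbb E_W)(1-\mathbb E_{W'})\Gamma.$$

We bound the expected supremum of $\tilde{\mathbb E}$ on each term.

*First term.* We have $\mathbb E\Gamma=N_0N\|x\|_F^2\|y\|_F^2$. Its pseudo-expectation is at most $N(dw)^e\le N(dw)^{s/2}$.

*Middle terms.* Read $x,y$ as matrices, and let $n_c=\#\{c':c'\sim c\}\le w^e$. Then

$$\mathbb E_{W'}\Gamma=\sum_{c,t}n_c\|x^\top W_{ct}\,y\|_F^2=\Big\langle xx^\top,\ \Big(\sum_{c,t}n_cW_{ct}\otimes W_{ct}\Big)yy^\top\Big\rangle.$$

By Lagrange's identity, $\|x\|_F^4-\|xx^\top\|_F^2$ is a sum of squares of quadratics. So $\tilde{\mathbb E}\|xx^\top\|_F^2\le1$, and likewise for $y$. By (9)–(12), the centered term contributes at most

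$$Cw^e\sqrt{d^eN}\,p\le CN(dw)^{s/2},$$

where we used $h\ge1$. The other middle term is symmetric.

*Last term.* Write $\Gamma=\langle x\otimes x,(\sum_{c\sim c'}H_{cc'}\otimes H_{cc'})\,y\otimes y\rangle$. Apply (9), and then apply (10) once in $W$ and once in $W'$. The contribution is at most

$$4\,\mathbb E\Big\|\sum_{c\sim c'}\sum_{t,u}(W^1_{ct}*W^3_{c't})\otimes(W^2_{cu}*W^4_{c'u})\Big\|,$$

with four independent copies of $W$. The coefficient array in (11) consists of $N_0N^2$ ones. Also

$$[\![(G^1*G^3)\otimes(G^2*G^4)]\!]=[\![G*G']\!]^2.$$

The contribution is therefore at most $CN\sqrt{N_0}\,pq\log d\le CN(dw)^{s/2}\log d$.

Adding the four bounds and taking a square root completes the proof, by (8). ∎

*Proof of Lemma 4.* Let $J=(\langle\psi_u,\psi_v\rangle)_{u,v\in[M]}$. Its entries are bounded, each row has at most $8n$ nonzero entries, and its rows sum to zero. All but $4n$ of its diagonal entries equal $c_0^2$.

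Hence $\|A_a\|\lesssim n$, and the first condition in (5) bounds $\Sigma_0-\frac12I$. Given $\tau$, the covariance of $Z$ has trace $\lambda^2(g(M-1))^m\asymp\lambda^2d^m$ and norm $O(\lambda^2n^m)$. Chebyshev's inequality gives the claim about $\|Z\|_F$.

We use hypercontractivity [17] below: a polynomial $f$ of degree $D$ in independent signs or Gaussians satisfies $\|f\|_q\le(q-1)^{D/2}\|f\|_2$ for $q\ge2$.

**1. Common edges.** Take two loopless graphs on $[M]$ with degrees at most $n_1,n_2\ge1$. Let $N$ count the ordered edges of the first graph that a uniform permutation maps to edges of the second. We claim that

$$\|N\|_j\le Cj^2n_1n_2.\tag{13}$$

This is trivial if $j>M/8$. Otherwise, condition on the values of the permutation at up to $2j$ points. Edges with two, one and no endpoints among those points contribute to the conditional mean at most $4j^2$, $Cjn_1n_2/M$ and $Cn_1n_2$, respectively. For $t<j$, the variable $N^t$ is a sum of indicators of such conditioning events. So $\mathbb EN^{t+1}\le Cj^2n_1n_2\,\mathbb EN^t$, which proves (13).

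**2. Overlap in one mode.** For a uniform permutation $\tau$ of $[M]$, let

$$\xi=\sum_{u,v}J_{uv}J_{\tau u,\tau v}.$$

The average of the permuted copies of $J$ is $I-\mathbf 1\mathbf 1^\top/M$, so $\mathbb E\xi=M-1$. Call $v$ and $v+\ell n$ *partners*. Split the sum into three parts, and let $j\ge2$.

- The terms with $u=v$ sum to $c_0^4M+O(n)$, for every $\tau$.
- The terms for which $\tau u$ and $\tau v$ are partners have $L^j$ norm at most $Cj^2n$. This is (13) with $n_2=1$.
- For the remaining terms, compose $\tau$ with an independent random swap in each pair of partners. This preserves its law and multiplies the two vectors of each pair by a random sign. Given $\tau$, the sum is a quadratic form without diagonal in these signs. Each coefficient collects at most eight terms. Its variance is thus at most $CN$, where both graphs in (13) are the off-diagonal support of $J$. Hypercontractivity and (13) bound its $L^j$ norm by $Cj\cdot jn$.

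Hence $\|\xi-\mathbb E\xi\|_j\le Cj^2n$.

Let a prime denote an independent copy. Then $\langle A_a,A_a'\rangle$ is a sum of $g$ independent copies of $\xi-\mathbb E\xi$. Symmetrization and Khintchine's inequality give

$$\|\langle A_a,A_a'\rangle\|_j\le Cj^3\sqrt g\,n\qquad(j\ge1).\tag{14}$$

**3. Overlap of the covariances.** Since $\bigotimes_aU_aU_a^\top=\sum_BA_B$, the law of $\sqrt2(Z+\mathcal E_0)$ given $\tau$ is $N(0,I+\Delta)$, where

$$\Delta=2\lambda^2\sum_{|B|\ge s}A_B.$$

Each $A_a$ has trace zero, so $\langle A_B,A'_{B'}\rangle=0$ unless $B=B'$. Therefore

$$\langle\Delta,\Delta'\rangle=4\lambda^4\sum_{|B|\ge s}(\dim\mathcal V)^{m-|B|}\prod_{a\in B}\langle A_a,A_a'\rangle.$$

The modes are independent and $\sqrt g\,n\le d$. So (14) and (5) give

$$\|\langle\Delta,\Delta'\rangle\|_j\le Cj^{3m}d^{-\delta}.\tag{15}$$

**4. Hermite expansion.** Rescale so that $\mathbb Q$ is standard. Let $\Lambda_t$ be the element of the $t$-th Hermite space that represents $\mathbb E_{\mathbb P}$ on that space. Then $\mathbb E_{\mathbb P}f=\sum_t\mathbb E_{\mathbb Q}[\Lambda_tf]$ for every polynomial $f$. The Hermite generating function satisfies

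$$\mathbb E_{\mathbb P}\exp\big(\langle u,\mathcal Y_0\rangle-\tfrac12\langle u,u\rangle\big)=\mathbb E\exp\big(\tfrac12\langle u,\Delta u\rangle\big).$$

So $\Lambda_0=1$ and the odd components vanish. With norms taken under $\mathbb Q$,

$$\|\Lambda_{2j}\|_2^2=\frac{(2j)!}{4^j(j!)^2}\,\|\operatorname{Sym}\mathbb E\Delta^{\otimes j}\|_F^2\le\mathbb E\langle\Delta,\Delta'\rangle^j\le(Cj^{3m}d^{-\delta})^j.$$

Here we used (15) and the fact that symmetrization is an orthogonal projection.

Let $D=\lfloor d^{\delta/(3m+3)}\rfloor$. Then $\sum_{j=1}^D\|\Lambda_{2j}\|_2^2=o(1)$, which is low-degree hardness. If $\deg f\le D$, Hölder's inequality and hypercontractivity give

$$|\mathbb E_{\mathbb P}f^2-\mathbb E_{\mathbb Q}f^2|\le\|f\|_{2+2/D}^2\sum_{j=1}^D\|\Lambda_{2j}\|_{D+1}\le e^2\|f\|_2^2\sum_{j=1}^D\big(CD^{3m+2}d^{-\delta}\big)^{j/2}.$$

The last sum is $o(1)$. ∎

*Proof of Lemma 5.* Strictly increasing degrees reveal some information about position. We arrange that they reveal almost none about the labels $\tau$.

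**1. Matching moments.** Fix an integer $R\ge2$ with $R(\gamma'-\gamma)/\beta\ge2$. For a small constant $y_0>0$ and $y\in[0,y_0]$, the equation

$$\prod_{r=1}^R(x-r)=y$$

has simple real roots $x_r(y)\in[r-\frac14,r+\frac14]$. Each root is strictly monotone in $y$, with $|x_r'(y)|\asymp1$.

The first $R-1$ elementary symmetric functions of the roots do not depend on $y$. Hence a uniformly random ordering of the roots has mixed moments of total degree below $R$ that do not depend on $y$.

**2. The degree function.** Choose $1<L'<L$ and an integer $C_0$ with $L'(1-4R/C_0)\ge1$. Put $\ell=\lfloor d/(2C_0mgn)\rfloor$ and $p=C_0M$.

Divide the first $mgp\le d$ positions into periods of length $p$, indexed by $(a,b)\in[m]\times[g]$. The first $2RM$ positions of each period form $2R$ segments of length $M$, alternately *active* and idle. Call the step from $i$ to $i+1$ *slow* if $i$ lies in one of these segments. All other steps are *fast*.

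Define an increasing function $\phi$ on $[d]$, with $\eta=C_1(p/d)^{1/\beta}$, as follows.

- Every fast step has size $L'/d$.
- On the $r$-th active segment of a period, $\phi$ takes the values $\phi_{ab}+\eta\,x_r(y_0v/M)$, for $v\in[M]$, in increasing order. Here $\phi_{ab}$ depends only on the period. We call $v$ the *label* of the position. Along a segment the labels run forwards or backwards.
- Between consecutive active segments of a period, $\phi$ is linear. The remaining slow steps have size $\eta/M$.

All slow steps have size $\asymp\eta/M$. This is $o(1/d)$, since $\beta<1$ and $p/d\to0$. Choose the constant $C_1$ so that every step is at least $(p/d)^{1/\beta}/p$.

If $0<i-j\le p$, then

$$\phi(i)-\phi(j)\ge\frac{i-j}{p}\Big(\frac pd\Big)^{1/\beta}\ge\Big(\frac{i-j}{d}\Big)^{1/\beta}.$$

If $i-j>p$, at most a fraction $4R/C_0$ of the steps between $j$ and $i$ are slow, so $\phi(i)-\phi(j)\ge(i-j)/d$. Thus

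$$\Theta_0(i_1,\dots,i_m)=\phi(i_1)+\cdots+\phi(i_m)$$

lies in $\mathcal P(L')$ and satisfies Assumption 1.

**3. The permutation and the isometry.** Name $mgMR$ of the nodes by quadruples $(a,b,u,r)\in[m]\times[g]\times[M]\times[R]$. Let $\sigma$ send the $R$ nodes $(a,b,u,\cdot)$ to the $R$ positions with label $\tau_{ab}(u)$ in period $(a,b)$. Their order is uniform and independent for each $(a,b,u)$. The other nodes go to the inactive positions by a fixed bijection. Put $\mathcal B=\Theta_0\circ\sigma$.

For $T\in\mathcal H$, let $\iota T$ take the value

$$(m!R^m)^{-1/2}\,T\big((b_1,u_1),\dots,(b_m,u_m)\big)$$

at every ordering of the nodes $(1,b_1,u_1,r_1),\dots,(m,b_m,u_m,r_m)$, and the value zero elsewhere. This is an isometry into symmetric tensors. Vectors in $\mathcal V$ sum to zero, so all degrees of $\iota T$ vanish. Since $\mathcal B$ is additive, $\mathcal B\perp\iota\mathcal H$.

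**4. Proof of (i).** To an active position $i$ with label $v$ in period $(a,b)$, attach the vector $\Psi_i=\psi_v$, placed in a copy of $\mathbb R^{\ell-1}$ indexed by $(a,b)$. Attach zero to inactive positions. Then

$$\|\Psi_i\|_{\ell^1}\le C,\qquad\|\Psi_{i+1}-\Psi_i\|_{\ell^1}\le C/n.$$

The second bound holds at the ends of segments too, because $\psi_1$ and $\psi_M$ have norm $O(1/n)$.

We have $\iota Z=\Theta_1\circ\sigma$, where $\Theta_1(i_1,\dots,i_m)$ is a symmetric multilinear form in $\Psi_{i_1},\dots,\Psi_{i_m}$. Its coefficients are at most $\lambda\max|G|$ in absolute value. With probability $1-o(1)$, $\max|G|\lesssim\sqrt{\log d}$. On this event, one step changes $\Theta_1$ by $O(\lambda\sqrt{\log d}/n)=o(1/d)$. Hence $\Theta_0+\Theta_1\in\mathcal P(L)$, and its degrees are those of $\Theta_0$.

**5. Proof of (ii).** The linear map taking $\phi\circ\sigma$ to $\mathcal B$ has norm at most $md^{(m-1)/2}$. So $\mathcal Y_\perp$ can be generated from

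$$\sqrt2\,m\,d^{(m-1)/2}\,\phi\circ\sigma+N(0,I_d)$$

by applying a fixed linear map and adding independent Gaussian noise. It suffices to compare the laws of this vector.

Given $\tau$, its blocks $(a,b,u,\cdot)$ are independent, and its other coordinates do not depend on $\tau$. Up to a fixed shift, each block is $\theta\zeta+N(0,I_R)$. Here $\zeta$ is a random ordering of the roots for the block's label, and

$$\theta=\sqrt2\,m\,d^{(m-1)/2}\eta\lesssim d^{-(\gamma'-\gamma)/\beta}.$$

Let $q,q'$ be the densities of a block for two labels, and let $\varphi$ be the standard Gaussian density. The Hermite expansion and part 1 give

$$\Big(\int|q-q'|\Big)^2\le\int\frac{(q-q')^2}{\varphi}=\sum_{t\ge R}\frac{\theta^{2t}}{t!}\|\mathbb E\zeta^{\otimes t}-\mathbb E\zeta'^{\otimes t}\|_F^2\lesssim\theta^{2R}\lesssim d^{-4}.$$

There are at most $d$ blocks, so the total variation distance is $O(1/d)$. ∎

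## 3 Further thoughts

The note [21] ends by asking which step limits the neighborhood estimator of [23]. Under correlated noise, Model 2 points to the estimation of distances. Given $\tau$, every unfolding with fewer than $s$ row modes has the same expected Gram matrix under $\mathbb P$ as under $\mathbb Q$. This is because each $A_B$ with $|B|\ge s$ has a traceless factor among the column modes. In particular, the expected squared distances between slices carry no information about $\tau$.

Examining $s$ modes together reduces the effect of correlation to $(k/d)^s$. The cost of certifying the fluctuations rises to $k^{s/2}d^{-m/2}$, and sorting into $g$ groups divides that cost by $g^{s/4}$, up to logarithms. Formula (2) balances these terms against the approximation error $k^{-2}$.

Three questions remain open.

1. How does the efficient rate change when $\Sigma$ is known to lie within $d^{-a}$ of a multiple of the identity, for a fixed $a>0$?
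2. Can the hardness of Model 2 be derived from a planted clique conjecture?
3. Can a spectral iteration replace the semidefinite program, which is polynomial in size but large?
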